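# Global Optimization for Extended Fisher Discriminant Analysis in Polylogarithmic Time per Instance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended Fisher discriminant analysis (FDA) is trained by computing the distance from a point to the surface of an ellipsoid in $\mathbb R^n$. Iwata, Nakatsukasa and Takeda showed that the smallest Lagrange multiplier gives a global solution, at a cost of $O(n^3)$ per instance. We consider instances that depend polynomially on $d$ hyperparameters. For any $\theta>\max\{\omega,d+1\}$, where $\omega$ is the matrix multiplication exponent, we show that $n^\theta\,\mathrm{polylog}(n/\varepsilon)$ bit operations of preprocessing allow every instance, convex or not, to be solved within $\varepsilon$ in $\mathrm{polylog}(n/\varepsilon)$ time. No eigenvalue gap or genericity is assumed. The same construction globally solves the model with $k$ ellipsoids with any exponent above $\max\{\omega,k\}$, so three ellipsoids take almost cubic time. For $k\ge4$, an exponent below $k-1$ would improve the classical bound for affine degeneracy testing. Both algorithms rest on a partition theorem for the KKT conditions.

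## 1 Introduction

Many linear classifiers can be trained by optimizing a worst-case margin over an uncertainty set [23]. An ellipsoidal set gives the extended FDA, which is nonconvex when the ellipsoid contains the origin in its interior. Iwata, Nakatsukasa and Takeda [18, Theorem 4.1] proved that a global solution is the Karush-Kuhn-Tucker (KKT) point with the smallest Lagrange multiplier. They computed this multiplier as a leftmost eigenvalue in $O(n^3)$ operations.

The model is rarely trained only once. Class weights, shrinkage coefficients and similar hyperparameters change the eigenvectors of the covariance matrix, so the cubic cost recurs for each setting.

Our first contribution removes this repeated cost. Suppose that the data depend polynomially on $d$ hyperparameters, besides the scale $\kappa$ of the ellipsoid, and fix $\theta>\max\{\omega,d+1\}$. In $n^\theta\,\mathrm{polylog}(n/\varepsilon)$ bit operations we build a data structure that solves any instance of the family within $\varepsilon$ in $\mathrm{polylog}(n/\varepsilon)$ time (Theorem 4.1). It returns the signed distance and a compressed classifier, which can be written out in nearly quadratic time.

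Our second contribution concerns uncertainty sets that are sums of $k$ ellipsoids. We solve this model globally in $n^\theta\,\mathrm{polylog}(n/\varepsilon)$ bit operations for any $\theta>\max\{\omega,k\}$ (Theorem 4.2). We also reduce affine degeneracy testing in $\mathbb R^{k-1}$ to it (Proposition 4.3).

Both algorithms come from one structural fact. Up to logarithmic factors, the space of hyperparameters and multipliers can be covered by $r^{d+1}$ cells, on each of which all KKT points lie very close to a subspace of dimension $n/r$ (Theorem 3.1).

The eigenvalue approach of [18] was later extended to the trust-region subproblem [1]. It was also extended, with running time $O(n^6)$, to two ellipsoids [19] and to two quadratic constraints [20]. For fixed $k\ge3$, the published high-accuracy methods known to us are general algebraic ones [4, 6, 15], with bounds of the form $n^{O(k)}$.

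For families of problems, building small projected models offline is a standard technique [17, 21], as is using different models on different parameter cells [12]. Parametrization theorems for semialgebraic sets [7] yield polynomially many analytic pieces, with an unspecified exponent. We know of no earlier worst-case bound of the kind in Theorem 4.1.

Theorem 3.1 is a matrix analogue of Guth's polynomial partitioning for varieties [16], and our recursive use of it follows the range-searching structures of [2]. Those results concern $n$ separate surfaces of bounded degree. Here the hypersurface $\det(A(t)-\lambda I)=0$ is typically irreducible, and we must bound a numerical rank instead of a number of crossings. We build the cells from Forster's transform [14] and random hyperplane hashing [8], and repeat the construction on the uncovered part as in [10]. The main new step is the dimension count in Lemma 3.3.

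Section 2 states the problems and the tools we cite. Section 3 proves the partition theorem, and Section 4 derives the algorithms and their complexity. Two proofs are deferred to the appendix.

## 2 Problem Setting

Norms are Euclidean or spectral. Constants, including exponents written $O(1)$, may depend on $d$, $k$ and $\theta$. Time means bit operations on a random-access machine. We assume without loss of generality that $\varepsilon$ is below a small constant.

### 2.1 Extended FDA with hyperparameters

Given $A\succeq0$, $c\in\mathbb R^n$ and $\kappa\ge0$, the extended FDA is

$$v(A,c,\kappa)=\min_{\|w\|=1}\ \kappa\|A^{1/2}w\|-c^\top w. \tag{2.1}$$

The number $|v|$ is the distance from the origin to the boundary of $\{c+A^{1/2}u:\|u\|\le\kappa\}$. The value $v$ is positive if the origin is in the interior and negative if it is outside.

Let $a_1\le\dots\le a_n$ be the eigenvalues of $A$. Strong duality holds for minimizing the quadratic $\|c+A^{1/2}u\|^2$ over the sphere $\|u\|=\kappa>0$ [22]. It gives the multiplier characterization of [18] in dual form:

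$$v^2=\sup_{\lambda<a_1}\psi(\lambda),\qquad \psi(\lambda)=\lambda\bigl(\kappa^2-c^\top(A-\lambda I)^{-1}c\bigr). \tag{2.2}$$

If $\tilde c_j$ are the coordinates of $c$ in an eigenbasis, then

$$\psi'(\lambda)=\kappa^2-\sum_j\frac{a_j\tilde c_j^2}{(a_j-\lambda)^2}. \tag{2.3}$$

Thus $\psi$ is concave on $(-\infty,a_1)$ and $\psi'\le\kappa^2$.

A *family* consists of polynomials $A(t)=\sum_\alpha t^\alpha A_\alpha$ and $c(t)=\sum_\alpha t^\alpha c_\alpha$ of degree at most $q$ in $t\in[0,1]^d$, with symmetric $A_\alpha$. We scale so that $\sum\|A_\alpha\|\le1$, $\sum\|c_\alpha\|\le1$ and $\kappa\le1$. Scaling enters our bounds only through $\log(1/\varepsilon)$. We write $\Lambda$ for an upper bound on $q$, on $\log(n/\varepsilon)$, and on the bit length of the input and query numbers, which are dyadic rationals.

### 2.2 Several ellipsoids

For a Minkowski sum of $k$ ellipsoids, the model becomes

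$$\min_{\|w\|=1}\ \sum_{i=1}^k\|A_i^{1/2}w\|-c^\top w,\qquad 0\preceq A_i\preceq I,\quad\|c\|\le1. \tag{2.4}$$

The case $k=1$ is (2.1), and $k=2$ is the signed distance problem of [19].

### 2.3 Computational tools

We use the following known results. The outputs of the randomized routines can be checked, so their failure probabilities can be reduced by repetition.

**(T1)** Fix $\theta>\omega$. For matrices of order $n$ with $b$-bit entries, the following take $n^\theta(b+\log n)^{O(1)}$ time at accuracy $2^{-b}$: multiplication, inversion and orthonormalization when the condition number is at most $2^b$ [9], and diagonalization in the backward sense [3, Theorem 1.6]. For a real symmetric matrix we can therefore choose a threshold in $[1/3,2/3]$ at distance $\Omega(1/n)$ from the spectrum, and approximate an orthonormal basis of the eigenspace above it. The basis is obtained by applying the spectral projector to a real Gaussian matrix and orthonormalizing.

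**(T2)** With a fixed number of real variables, cylindrical algebraic decomposition and quantifier elimination take polynomial time. The number of cells is polynomial in the number and the degrees of the input polynomials [5].

**(T3)** Let $z_1,\dots,z_m\in\mathbb Q^N$, $m\ge N$, be such that any $N$ of them are linearly independent. In randomized polynomial time one can find an invertible rational matrix $T$ for which the vectors $u_i=Tz_i/\|Tz_i\|$ satisfy $\frac1m\sum u_iu_i^\top\preceq\frac2NI$ [10, Theorem 1.5].

**(T4)** Consider a feasible quadratic program with a fixed number of quadratic inequality constraints, one of them strictly convex. An $\varepsilon$-feasible point with value at most the optimum plus $\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$ ([6], building on [4, 15]). This applies to (2.4): introduce $\alpha_i\ge0$ with $w^\top A_iw\le\alpha_i^2$, and add a redundant ball constraint. If rounding makes $A_i$ slightly indefinite, this formulation replaces $w^\top A_iw$ by its positive part.

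## 3 Partitioning the KKT Conditions

The KKT conditions of our problems have the form $(A(t)-\lambda I)w\in\mathcal C$ for a subspace $\mathcal C$ of small dimension. Throughout this section, $\delta=2^{-L}$ for an integer $L$ larger than a suitable constant, and we assume

$$d+3\le n\le1/\delta,\qquad q\le L,\qquad\dim\mathcal C\le L,\qquad\sum\|A_\alpha\|\le2. \tag{3.1}$$

The subspace $\mathcal C$ is given by at most $L$ spanning vectors, and all data have $O(L)$ bits. We write $x=(t,\lambda)$ and $\Omega=[0,1]^d\times[-1/\delta,1/\delta]$.

### 3.1 Removing degeneracy by a small perturbation

**Lemma 3.1.** *There is $\zeta=\delta^{O(1)}$ for which we can draw a symmetric matrix $E$ with $O(L)$-bit entries satisfying the following with probability $1-O(\delta^2)$. We have $\|E\|\le\delta$, and for every $x\in\Omega$ the last $n-d-2$ rows of*

$$M(x)=A(t)+E-\lambda I$$

*form a matrix $M'(x)$ with smallest singular value at least $\zeta$.*

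*Proof.* Take independent $N(0,\delta^6)$ entries on and above the diagonal. By Markov's inequality, $\|E\|_F\le\delta/2$ with probability $1-O(\delta^2)$.

Fix $x$. If $\sigma_{\min}(M'(x))\le3\zeta$, then some row of $M'(x)$, say row $i$ of $M(x)$, is within $3\zeta\sqrt n$ of the span of the other rows of $M'(x)$. Delete column $i$. The other rows are now independent of row $i$, and they span a subspace of codimension at least $d+2$ in $\mathbb R^{n-1}$. Hence the event has probability at most $n(3\zeta\sqrt n/\delta^3)^{d+2}$.

We also have

$$\|M(x)-M(x')\|\le3L\|x-x'\|_\infty\qquad(x,x'\in\Omega). \tag{3.2}$$

A net of mesh $\zeta/(3L)$ has $\delta^{-O(1)}\zeta^{-d-1}$ points. The union bound over it is $\zeta\delta^{-O(1)}$, which is at most $\delta^2$ when $\zeta$ is a large enough power of $\delta$. Outside this event, $\sigma_{\min}(M'(x))\ge2\zeta$ on all of $\Omega$. Finally, round $E$ within $\zeta$ in norm. □

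Fix such an $E$, and put $\mathcal C^+=\mathcal C+\mathrm{span}(e_1,\dots,e_{d+2})$ and $\eta=\delta^2\zeta$.

### 3.2 Cells with a margin

Let $2\le D\le1/\delta$. Let $\Phi(x)\in\mathbb R^N$ list the monomials of degree at most $D$, so that $N=\Theta(D^{d+1})$. Put $\ell=\lceil2\log_2N\rceil=O(L)$ and $\gamma=1/(16\ell)$. Polynomials $g_{j,0},g_{j,1}$ $(j=1,\dots,\ell)$ of degree at most $D$ define disjoint *cells*

$$X_\sigma=\bigl\{x\in\Omega:\ g_{j,\sigma_j}(x)^2\ge\max\{1,(1+\gamma)g_{j,1-\sigma_j}(x)^2\}\text{ for all }j\bigr\},\qquad\sigma\in\{0,1\}^\ell.$$

Distinct cells give distinct strict sign patterns of the polynomials $g_{j,0}^2-g_{j,1}^2$. By Warren's bound [25], only $O((\ell D)^{d+1})$ cells are nonempty.

**Lemma 3.2.** *Let $P\subset\Omega$ consist of $m\ge N$ rational points, any $N$ of which have linearly independent images under $\Phi$. In randomized polynomial time we can find integer polynomials $g_{j,i}$ for which the fractions $\mu_\sigma=|P\cap X_\sigma|/m$ satisfy*

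$$\sum_\sigma\mu_\sigma\ge\frac34,\qquad\sum_\sigma\mu_\sigma^2\le\frac{36}N.$$

*Proof.* Apply (T3) to $\Phi(P)$, obtaining $T$ and unit vectors $u_x$. Let $g_{j,i}(x)$ be the inner products of $T\Phi(x)$ with independent standard Gaussian vectors.

The ratio $g_{j,0}(x)/g_{j,1}(x)$ is a Cauchy variable. Its square lies in $[(1+\gamma)^{-1},1+\gamma]$ with probability at most $\gamma$. The expected fraction of points of $P$ for which this happens for some $j$ is therefore at most $1/16$.

Label each point by the $\ell$ signs of $(g_{j,0}-g_{j,1})(g_{j,0}+g_{j,1})$. The two factors come from independent Gaussian vectors. If $|u_x^\top u_y|\le1/2$, each factor separates $x$ from $y$ with a probability $p\in[1/3,2/3]$. The labels then agree with probability

$$\bigl(p^2+(1-p)^2\bigr)^\ell\le(5/9)^\ell\le1/N.$$

By (T3), at most a fraction $8/N$ of the ordered pairs have $|u_x^\top u_y|>1/2$. So the expected fraction of pairs with equal labels is at most $9/N$.

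With probability at least $1/2$, the two fractions are at most $1/4$ and $36/N$, respectively. With probability at least $3/4$, rounding the Gaussian vectors to $O(\log(mN))$ bits changes none of the $O(m\ell)$ comparisons involved. Now multiply all the polynomials by one integer, so that their coefficients and their values on $P$ are integers. Nonzero values then have square at least $1$, and both inequalities follow. They can be checked, so we repeat until they hold. □

### 3.3 A subspace for each cell

The next lemma shows that the cells, whose number is about $D^{d+1}$, share a total dimension of only about $nD^d$.

**Lemma 3.3.** *Suppose that $n\ge DL^6$ and that the $g_{j,i}$ have $(DL)^{O(1)}$-bit coefficients. For fixed $\theta>\omega$, in time $n^\theta(DL)^{O(1)}$ we can compute subspaces $S_\sigma\subset\mathbb R^n$ such that*

$$\sum_\sigma\dim S_\sigma=O(nD^dL^{4d}),$$

*and $\mathrm{dist}(u,S_\sigma)\le4\eta\|u\|$ whenever $x\in X_\sigma$ and $M(x)u\in\mathcal C^+$.*

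Computing a subspace means approximating an orthonormal basis to $O(L)$ bits, with any prescribed constant.

*Proof.* Choose an integer $J=O(L^2)$ with $(1+(1+\gamma)^{-J})^\ell\le1+\eta$, and define

$$f_\sigma=\prod_{j=1}^\ell g_{j,\sigma_j}^{2J},\qquad f=(f_\sigma)_{\sigma\in\{0,1\}^\ell}.$$

These polynomials have degree at most $K=2J\ell D=O(DL^3)$. Since $\sum_\sigma f_\sigma=\prod_j(g_{j,0}^{2J}+g_{j,1}^{2J})$, every $x\in X_\sigma$ satisfies

$$f_\sigma(x)\ge1,\qquad\|f(x)/f_\sigma(x)-e_\sigma\|\le\eta. \tag{3.3}$$

We next use the KKT equation to eliminate $\lambda$. Write $H=H(t)=A(t)+E$. Let $C$ be an integer matrix with nonzero orthogonal columns spanning $\mathcal C^+$, obtained by exact Gram-Schmidt orthogonalization. Suppose that $x\in\Omega$, $\|u\|=1$ and $M(x)u=Cy$. Then $\|y\|\le2/\delta$, and

$$\lambda^ju=H^ju-\sum_{i<j}\lambda^{j-1-i}H^iCy.$$

Expanding $f_\sigma$ in powers of $\lambda$ gives

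$$f_\sigma(x)u=f_\sigma(t,H(t))\,u-Q_\sigma(x)Cy.$$

Here $f_\sigma(t,H(t))$ and $Q_\sigma(x)$ are explicit matrix polynomials of degree at most $KL$, and the first depends only on the $d$ variables $t$. Stacking these identities and collecting monomials, we get

$$f(x)\otimes u=Wz,\qquad z=\bigl((t^\alpha u)_{|\alpha|\le KL},\ (x^\beta y)_{|\beta|\le KL}\bigr). \tag{3.4}$$

The matrix $W$ does not depend on $x$, $u$ or $y$. Its number of columns is

$$h\le n(KL+1)^d+(L+d+2)(KL+1)^{d+1}=O(nD^dL^{4d}),$$

where we used $n\ge DL^6$. Moreover, $\|z\|\le Z$ for an explicit number $Z=2^{(DL)^{O(1)}}$.

Put $\tau=\eta/Z$ and $\Pi=W(W^\top W+\tau^2I)^{-1}W^\top$. The singular value decomposition of $W$ shows that

$$0\preceq\Pi\preceq I,\qquad\mathrm{tr}\,\Pi\le h,\qquad\|(I-\Pi)^{1/2}W\|\le\tau.$$

Let $\Pi_\sigma$ be the $n\times n$ diagonal block of $\Pi$ indexed by $\sigma$. Let $S_\sigma$ be its eigenspace above a threshold in $[1/3,2/3]$, chosen as in (T1). Then

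$$\sum_\sigma\dim S_\sigma\le3\sum_\sigma\mathrm{tr}\,\Pi_\sigma\le3h.$$

If $x\in X_\sigma$, then (3.3) and (3.4) give $\|e_\sigma\otimes u-Wz/f_\sigma(x)\|\le\eta$. Therefore

$$\tfrac13\,\mathrm{dist}(u,S_\sigma)^2\le u^\top(I-\Pi_\sigma)u=\|(I-\Pi)^{1/2}(e_\sigma\otimes u)\|^2\le(\eta+\tau Z)^2=4\eta^2.$$

This proves the distance bound.

Forming $W$ takes $(DL)^{O(1)}$ products of matrices of order $n$. Both dimensions of $W$ are $n(DL)^{O(1)}$, because $2^\ell\le2N^2$. Its bit length and the logarithm of the condition number of $W^\top W+\tau^2I$ are $(DL)^{O(1)}$. The time bound follows from (T1). □

### 3.4 Covering all the parameters

Lemmas 3.2 and 3.3 handle a constant fraction of a finite sample. To cover $\Omega$, we sample repeatedly from the part that remains.

**Lemma 3.4.** *Let $\Gamma=\{1,\dots,2^B\}^{d+1}$, and let $V$ be a semialgebraic set defined by at most $s\ge2$ polynomials of degree at most $s$. Suppose that $|V\cap\Gamma|\ge2^{-B/2}|\Gamma|$ and that $B/\log s$ exceeds a suitable constant. In time polynomial in $B$, $s$ and the bit length of the polynomials, we can draw a point of $V\cap\Gamma$ so that each point has probability $O(1/|V\cap\Gamma|)$.*

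The proof is in the appendix.

**Theorem 3.1.** *Fix $\theta>\omega$. There is a constant $a=a(d)$ with the following property. Under (3.1), let $r\ge2$ be an integer with $n\ge rL^a$. In time $n^\theta(rL)^{O(1)}$, with probability at least $1-\delta$, we can compute a symmetric $E$ with $\|E\|\le\delta$ and at most $r^{d+1}L^a$ pairs $(Y_j,S_j)$ such that:*

1. *the sets $Y_j$ cover $\Omega$ and have semialgebraic descriptions of size $(rL)^{O(1)}$;*
2. *each $S_j\subset\mathbb R^n$ is a subspace with $1\le\dim S_j\le n/r$;*
3. *if $(t,\lambda)\in Y_j$ and $(A(t)+E-\lambda I)w\in\mathcal C$, then $\mathrm{dist}(w,S_j)\le\delta\|w\|$.*

*Proof.* Take $E$ from Lemma 3.1 and set $D=rL^{4d+1}$. For $a\ge4d+7$ we have $n\ge DL^6$. Let $\Gamma$ be an equispaced grid in $\Omega$ with $2^B$ points per coordinate, where $B=NL^2$.

Start with $V=\Omega$. As long as $V$ contains an axis-parallel cube of side $\eta$, which we test by (T2), perform the following round.

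*One round.* The cube contains a fraction $\delta^{O(1)}$ of $\Gamma$, so Lemma 3.4 applies after rescaling. Draw a sample $P$ of $m=(DL)^{O(1)}$ independent points, with $m\ge N$.

A nonzero polynomial of degree at most $D$ vanishes on at most a fraction $D2^{-B}$ of $\Gamma$. Hence the independence hypothesis of Lemma 3.2 fails with probability at most $m^NND2^{-B}\delta^{-O(1)}\le\delta^2$. Apply Lemmas 3.2 and 3.3. Keep the cells that meet $P$ and have $\dim S_\sigma\le n/r$, and remove them from $V$.

*Progress.* The number of cells with $\dim S_\sigma>n/r$ is $O(rD^dL^{4d})=O(N/L)$. By the Cauchy-Schwarz inequality and Lemma 3.2, they contain a fraction $O(L^{-1/2})\le1/4$ of $P$. So the kept cells contain at least half of $P$.

Each union of cells is one of at most $2^{2^\ell}$ Boolean combinations of $4\ell$ polynomial inequalities of degree at most $2D$. The class of all such unions has VC dimension $D^{O(1)}$. By uniform convergence [24], for a suitable $m=(DL)^{O(1)}$, the sample frequency of every such union is within $1/4$ of its probability, except with probability $\delta^2$. The kept cells therefore have probability at least $1/4$. By Lemma 3.4, they contain a constant fraction of $V\cap\Gamma$.

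It follows that the process stops after $O(L)$ rounds. It keeps $O(L(\ell D)^{d+1})\le r^{d+1}L^a$ cells, for large enough $a$. All rounds sample from the same grid, so bit lengths do not grow from one round to the next. This gives the time bound.

*The cover.* Let $Y_j$ consist of the points of $\Omega$ within $\ell_\infty$-distance $\eta$ of the $j$th kept cell. Let $S_j$ be the subspace of that cell, enlarged to a line if it is zero. The $Y_j$ cover $\Omega$, since the final $V$ contains no cube of side $\eta$.

Let $x\in Y_j$, $\|w\|=1$ and $M(x)w\in\mathcal C$. Choose $x'$ in the kept cell with $\|x-x'\|_\infty\le\eta$. By Lemma 3.1 and (3.2), there is a vector $u$ with

$$M'(x')u=M'(x)w,\qquad\|u-w\|\le3L\eta/\zeta.$$

The vectors $M(x')u$ and $M(x)w$ differ only in their first $d+2$ entries, so $M(x')u\in\mathcal C^+$. Lemma 3.3 now gives $\mathrm{dist}(w,S_j)\le3L\delta^2+8\eta\le\delta$. □

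## 4 Global Optimization via Reduced Models

From now on, fix $\theta>\max\{\omega,d+1\}$.

### 4.1 A tree of reduced models

Put $r=\lceil(4L^a)^{1/(\theta-d-1)}\rceil=L^{O(1)}$. Each node of our tree stores a matrix polynomial and at most $L$ marked vectors, whose span is $\mathcal C$. At the root, $\sum\|A_\alpha\|\le3/2$ and the marked vectors have norm at most $1$.

A node of dimension less than $rL^a$ is a leaf. At any other node we apply Theorem 3.1. We create one child for each $S_j$, and one for $\mathcal C$ itself if it is nonzero. If $U_j$ is the orthonormal basis of a child's subspace, the child stores $U_j^\top(A(t)+E)U_j$ and the images of the marked vectors under $U_j^\top$. These data are rounded to $O(L)$ bits, so that the norms of all the rounding errors sum to at most $\delta$.

The depth is at most $L$. Multiplying the bases along the path to a node gives an isometry $U$ into $\mathbb R^n$. The data of that node are within $2\delta L$ of the root data compressed by $U$. In particular, (3.1) holds at every internal node.

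A node has at most $r^{d+1}L^a+1\le r^\theta/2$ children, and a node at depth $j$ has dimension at most $n/r^j$. The construction therefore takes time

$$\sum_{j\ge0}(r^\theta/2)^j(n/r^j)^\theta L^{O(1)}=n^\theta L^{O(1)}. \tag{4.1}$$

There are at most $2n^\theta$ nodes, so it fails with probability at most $2n^\theta\delta$.

### 4.2 Solving an instance in polylogarithmic time

A single path in the tree solves a shifted linear system. The parameters $t$ and $\lambda$ below have $O(L)$ bits.

**Lemma 4.1.** *Suppose that $\delta L\le\xi^3\le10^{-3}$, $t\in[0,1]^d$ and $-1/\xi\le\lambda\le\lambda_{\min}(A(t))-\xi$. In time $L^{O(1)}$ we can find a leaf, with isometry $U$, for which*

$$\bigl\|(A(t)-\lambda I)^{-1}b-U(U^\top A(t)U-\lambda I)^{-1}U^\top b\bigr\|=O(\delta L/\xi^2).$$

*This holds for every $b$ with $\|b\|\le1$ that is a combination of the marked vectors with coefficients in $[-1,1]$. From these coefficients we can compute $(U^\top A(t)U-\lambda I)^{-1}U^\top b$ within the same error and time.*

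*Proof.* At each node, use (T2) to find a child with $(t,\lambda)\in Y_j$. Compression does not decrease the smallest eigenvalue. Hence the shifted matrix $M$ at each node on the path, with or without $E$, has spectrum in $[\xi/2,2/\xi]$.

Let $b'$ be the node's version of $b$. After $E$ is added, the solution $M^{-1}b'$ has norm $O(1/\xi)$, and by Theorem 3.1 it is within $O(\delta/\xi)$ of $S_j$. The solution of the compressed system is the best approximation from $S_j$ in the norm defined by $M$. Its Euclidean error exceeds the distance to $S_j$ by a factor of at most $\sqrt{\mathrm{cond}(M)}\le2/\xi$, so it is $O(\delta/\xi^2)$.

Adding $E$ and rounding also change the solution by $O(\delta/\xi^2)$. Sum these errors along the path. Replacing the stored leaf data by the exact compression costs a further $O(\delta L/\xi^2)$. □

The next lemma is an approximate form of the smallest-multiplier characterization. It includes the degenerate case in which the multiplier equals $a_1$.

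**Lemma 4.2.** *Let $0\preceq A\preceq2I$, $0<\kappa\le1$, $0<\Delta<1$ and $-\Delta^{-1/2}\le\lambda<a_1$. Suppose that $\psi'(\lambda)\ge-\Delta$, and that either $\psi'(\lambda)\le\Delta$ or $a_1-\lambda\le\Delta$. Then*

$$v(A,c,\kappa)=\mathrm{sgn}(\lambda)\sqrt{\max\{\psi(\lambda),0\}}+O(\Delta^{1/4}).$$

*Proof.* Concavity, the bound $\psi'\le1$ and (2.2) give $0\le v^2-\psi(\lambda)=O(\sqrt\Delta)$. It remains to check the sign when $\psi(\lambda)>0$.

If $\lambda>0$, then $A\succ0$ and $c^\top A^{-1}c\le c^\top(A-\lambda I)^{-1}c<\kappa^2$. So the origin is in the interior of the ellipsoid.

If $\lambda<0$, then $c^\top(A-\lambda I)^{-1}c>\kappa^2$. This excludes $c=A^{1/2}u$ with $\|u\|\le\kappa$, so the origin is outside. □

**Theorem 4.1.** *Fix $d\ge0$ and $\theta>\max\{\omega,d+1\}$. Given a family $(A(t),c(t))$ and $\varepsilon>0$, a randomized algorithm builds a data structure in time $n^\theta\Lambda^{O(1)}$. With probability at least $1-\varepsilon$, the following holds simultaneously for all queries $t\in[0,1]^d$, $\kappa\in[0,1]$ with $A(t)\succeq0$.*

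*In time $\Lambda^{O(1)}$, the data structure returns $v(A(t),c(t),\kappa)$ within $\varepsilon$, together with a representation of a vector whose normalization is $\varepsilon$-optimal for (2.1). Writing out this vector takes time $n^2\Lambda^{O(1)}$.*

*Proof.* We may assume $n\ge d+3$, since otherwise (T4) suffices. Replacing $\kappa$ by $\max\{\kappa,\varepsilon/10\}$ changes the objective by at most $\varepsilon/10$.

*Preprocessing.* Mark the vectors $c_\alpha$ and $e_1,\dots,e_{d+2}$. Choose a power of two $\Delta\le(\varepsilon/n)^{5\theta}$, with $\log(1/\Delta)=\Lambda^{O(1)}$, for which the assumptions of Section 3 hold with $\Delta$ in place of $\delta$. Draw $E_0$ by Lemma 3.1 with this parameter, and replace $A(t)$ by $A(t)+E_0+\Delta I$. This preserves positive semidefiniteness and changes the objective by $O(\sqrt\Delta)$.

Let $u$ be a unit eigenvector of the new $A(t)$. Split it into its first $d+2$ entries $u'$ and the remaining entries $u''$. The eigenvalue equation $u^\top M(x)=0$ gives $\zeta\|u''\|\le6\|u'\|$, where $\zeta=\Delta^{O(1)}$. Thus, for every $t$,

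$$\|u'\|^2\ge\rho:=\zeta^2/64. \tag{4.2}$$

Set

$$s=\lceil\log_2((d+2)/\rho)\rceil,\qquad\xi=\rho\Delta^2,\qquad\delta=\xi^{s+10},$$

and build the tree. Since $L=\Lambda^{O(1)}$, Section 4.1 gives the stated preprocessing time and success probability.

Now fix a query and write $A=A(t)$, $c=c(t)$. Define

$$\chi(\lambda)=\sum_{i=1}^{d+2}e_i^\top(A-\lambda I)^{-1}e_i=\sum_j\frac{\rho_j}{a_j-\lambda}.$$

Here $\rho_j\ge0$ and $\sum\rho_j=d+2$, and $\rho_1\ge\rho$ by (4.2). With $y=(A-\lambda I)^{-1}c$, we have $\psi=\lambda(\kappa^2-c^\top y)$ and $\psi'=\kappa^2-c^\top y-\lambda\|y\|^2$. Lemma 4.1 therefore evaluates $\chi$, $\psi$ and $\psi'$ on $[-1/\xi,a_1-\xi]$ within $\xi^{s+5}$, in time $L^{O(1)}$.

*Approaching $a_1$ from the left.* Suppose that $\mu=a_1-\lambda\in[s\xi,3]$. The divided difference of $\chi$ at $\lambda,\lambda-\xi,\dots,\lambda-(s-1)\xi$ is

$$G=\sum_j\frac{\rho_j}{\prod_{i=0}^{s-1}(a_j-\lambda+i\xi)},\qquad\text{and}\qquad(4\mu)^{-s}\le G\le(2/\mu)^s.$$

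Taking the divided difference amplifies evaluation errors by at most $2\xi^{1-s}$. The resulting error $2\xi^6$ is negligible compared with $G\ge12^{-s}=\Omega(\rho^4)$. From $G^{-1/s}$ we thus obtain an estimate $\hat\mu\in[\mu/3,5\mu]$.

Start at $\lambda=-1$. While $\hat\mu\ge10s\xi$, increase $\lambda$ by $\hat\mu/10$. Each step multiplies $\mu$ by a factor in $[1/2,29/30]$ and preserves $\mu\ge s\xi$. After $O(\log(1/\xi))$ steps we reach $\hat\lambda\ge-1$ with

$$s\xi\le a_1-\hat\lambda\le30s\xi.$$

*Finding the multiplier.* By (2.3), $\psi'$ is nonincreasing and $O(\xi^{-3})$-Lipschitz on $[-\Delta^{-1/2},\hat\lambda]$, and it is positive at the left endpoint. Bisection with $O(L)$ evaluations finds $\lambda_*$ in this interval such that either

- (i) $|\psi'(\lambda_*)|\le\Delta/2$, or
- (ii) $\lambda_*=\hat\lambda$ and $\psi'(\lambda_*)\ge-\Delta/2$.

In both cases Lemma 4.2 applies to $(A,c)$ at $\lambda_*$.

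*Solving at a leaf.* Let $U$ be the isometry of the leaf found for $(t,\lambda_*)$. Let $\psi_U$ and $\chi_U$ be the functions formed from $U^\top AU$, $U^\top c$ and the vectors $U^\top e_i$. By Lemma 4.1, the values of $\psi_U$, $\psi_U'$ and $\chi_U$ at $\lambda_*$ are within $\xi^{s+5}$ of those of $\psi$, $\psi'$ and $\chi$. In case (ii) it follows that

$$\frac{d+2}{\lambda_{\min}(U^\top AU)-\lambda_*}\ge\chi_U(\lambda_*)\ge\frac{\rho}{60s\xi},$$

and hence $\lambda_{\min}(U^\top AU)-\lambda_*\le\Delta$. So in both cases Lemma 4.2 also applies to the compressed instance at $\lambda_*$. Comparing the two conclusions gives

$$v(U^\top AU,U^\top c,\kappa)=v(A,c,\kappa)+O(\Delta^{1/4}).$$

The objective stored at the leaf differs from the exactly compressed one by $O(\sqrt{\delta L})$. The leaf has dimension $L^{O(1)}$, so (T4) finds a $\Delta$-optimal vector $\tilde w$ for it in time $L^{O(1)}$. Return its value, the leaf and $\tilde w$. The vector $U\tilde w$ has the required accuracy. Multiplying by the stored bases along the path recovers it in time $n^2L^{O(1)}$. □

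### 4.3 A globally optimal solution for several ellipsoids

For (2.4), the weights of the ellipsoids play the role of hyperparameters. The next lemma is a standard first-order argument.

**Lemma 4.3.** *Let $B_1,\dots,B_k$ be symmetric, let $\mathcal C$ be a subspace, and let $\|w_0\|=1$. There is a unit vector $w$ with the same projection onto $\mathcal C$ as $w_0$, and with $w^\top B_iw\le w_0^\top B_iw_0$ for all $i$, such that either $w\in\mathcal C$ or*

$$\Bigl(\sum_it_iB_i-\lambda I\Bigr)w\in\mathcal C$$

*for some $\lambda\in\mathbb R$ and some $t_i\ge0$ with $\sum t_i=1$.*

*Proof.* If $w_0\in\mathcal C$, take $w=w_0$. Otherwise the unit vectors with the same projection as $w_0$ form a sphere of positive radius in a translate of $\mathcal C^\perp$. Let $w$ minimize $\max_i(w^\top B_iw-w_0^\top B_iw_0)$ on this sphere. The minimum is at most $0$.

No tangent direction has a negative derivative for all $k$ forms. By Gordan's theorem, a convex combination of their gradients is normal to the sphere. The normal space is $\mathcal C+\mathbb Rw$, which gives the claim. □

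**Theorem 4.2.** *Fix $k\ge1$ and $\theta>\max\{\omega,k\}$. With probability at least $1-\varepsilon$, an $\varepsilon$-optimal solution of (2.4) can be computed in time $n^\theta\Lambda^{O(1)}$.*

*Proof.* Take $d=k-1$ and

$$A(t)=\frac1{2k}\Bigl(A_k+\sum_{i<k}t_i(A_i-A_k)\Bigr).$$

Mark $c$, and build the tree with $L$ a large constant multiple of $\Lambda$. At each node, evaluating the stored polynomial at $e_1,\dots,e_{k-1},0$ gives $k$ quadratic forms.

Let $w_0$ be a unit vector at an internal node. Apply Lemma 4.3 to these forms with $E$ added, obtaining $w$. If $w\in\mathcal C$ or $|\lambda|>1/\delta$, then $\mathrm{dist}(w,\mathcal C)\le3\delta$. Otherwise $(t_1,\dots,t_{k-1},\lambda)\in\Omega$, and Theorem 3.1 places $w$ within $\delta$ of some $S_j$.

In either case, projecting and normalizing gives a unit vector at a child. Compared with $w_0$, each quadratic form has increased by at most $O(\delta)$, and the linear form has changed by $O(\delta)$.

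Start from a global minimizer and iterate. We reach a leaf whose version of (2.4) has optimal value at most $O(\sqrt{\delta L})$ above the true one. Conversely, lifting a unit vector from any leaf changes its objective value by $O(\sqrt{\delta L})$. It therefore suffices to solve every leaf by (T4) and lift the best solution. The time bound is (4.1). □

### 4.4 How far the exponent can be lowered

Affine degeneracy testing asks whether $k$ of $m$ given points in $\mathbb Z^{k-1}$ lie on a hyperplane. The classical bound is $O(m^{k-1})$ operations [11], and it has been conjectured to be essentially optimal [13].

**Proposition 4.3.** *Fix $k\ge2$ and $\beta\ge2$. If the value of (2.4) can be computed within $\varepsilon$ in time $n^\beta\Lambda^{O(1)}$, then affine degeneracy of $m$ points in $\mathbb Z^{k-1}$ with $b$-bit coordinates can be tested in time $m^\beta(b+\log m)^{O(1)}$.*

The proof is in the appendix. If the exponent $k-1$ is optimal for integer points, then for $k\ge3$ the limiting exponent $k$ in Theorem 4.2 is within one of the best possible. We have not closed this gap.

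### 4.5 Algorithm summary and complexity

**Algorithm 4.1** Preprocess a family.

1. If the dimension is below $rL^a$, store the model as a leaf and stop.
2. Perturb the matrix as in Lemma 3.1.
3. While the uncovered set contains a cube of side $\eta$, sample from it, form the cells and the matrix $\Pi$, and keep the cells with small subspaces.
4. Compress onto each kept subspace and onto $\mathcal C$, and recurse.

**Algorithm 4.2** Solve an instance $(t,\kappa)$.

1. Approach $\lambda_{\min}(A(t))$ from the left, using divided differences of $\chi$.
2. Locate $\lambda_*$ by bisection on $\psi'$.
3. Solve the model at the leaf for $(t,\lambda_*)$.

The table compares the dependence on $n$. The notation $\tilde O$ hides powers of $\Lambda$, and $\nu>0$ is an arbitrarily small constant.

| Problem | Earlier bound | This paper (bit operations) |
|---|---|---|
| $Q$ instances from a family with $d$ hyperparameters | $O(Qn^3)$ [18], or $\tilde O(Qn^{\omega+\nu})$ using [3] | $\tilde O(n^{\max\{\omega,d+1\}+\nu}+Q)$, with compressed classifiers |
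| Two ellipsoids | $O(n^6)$ [19] | $\tilde O(n^{\omega+\nu})$ |
| $k\ge3$ ellipsoids | $n^{O(k)}$ [6, 15] | $\tilde O(n^{k+\nu})$ |

For $d\ge2$ or $k\ge3$, classical matrix multiplication is enough to attain these bounds. The improvement is asymptotic: the hidden powers of $\Lambda$ are large, and we have not implemented the algorithms.

## Appendix

*Proof of Lemma 3.4.* Build a cylindrical decomposition of the box $(0,2^B+1)^{d+1}$ adapted to $V$, with one modification. Before eliminating a coordinate, add to the current polynomials their translates in that coordinate by $2^e$, for $0\le e\le B+1$. Project the enlarged family, but cut the cylinders only by the original family.

Over each base cell, the roots of the enlarged family keep their order. Hence the width of each band is either at most $1$ throughout, or lies throughout in one range $(2^e,2^{e+1}]$. Sections have width zero. By (T2), there are $(sB)^{O(1)}$ cells, and they are computed in polynomial time.

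Call a cell *thin* if one of its $d+1$ widths is at most $1$. A thin cell contains at most $2^{dB}$ grid points. By the hypotheses, the thin cells together contain at most half of $V\cap\Gamma$.

Give each other cell in $V$, with width exponents $e_1,\dots,e_{d+1}$, the weight $\prod2^{e_i}$. Each of its fibers in coordinate $i$ contains between $2^{e_i}$ and $2^{e_i+1}$ integers. So the total weight is at least $2^{-d-2}|V\cap\Gamma|$.

Choose a cell with probability proportional to its weight. Then choose the coordinates in turn, each uniformly among the integers of its fiber. Every point has probability at most the reciprocal of the total weight. Implementing the choices with a bounded number of random bits changes this by at most a constant factor. □

*Proof of Proposition 4.3.* Append a coordinate $1$ to each point, obtaining $p_1,\dots,p_m\in\mathbb Z^k$. The points are degenerate exactly when $k$ of the $p_j$ are orthogonal to a common nonzero vector $t$. By trying all $2^k$ sign changes of the coordinates, we may restrict $t$ to the simplex $\Sigma=\{t\ge0:\sum t_i=1\}$. Discard every $p_j$ whose hyperplane misses $\Sigma$. If any remain, it suffices to compute

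$$h=\max_{t\in\Sigma}|\{j:p_j^\top t=0\}|\ge1.$$

Let $\mathcal Y$ be the space of $m\times k$ matrices whose $j$th row is orthogonal to $p_j$ for every $j$. Put $\eta=2^{-C\lceil b+\log_2m\rceil}$ for a large constant $C$, and define

$$\|Y\|_*^2=\|Y\mathbf 1\|^2+\eta^2\|Y\|_F^2,\qquad F(Y)=\sum_{i=1}^k\|Ye_i\|-\eta\,\mathbf 1^\top Y\mathbf 1.$$

The quadratic form $\|\cdot\|_*^2$ is block diagonal, with one block of constant size per row. In a basis orthonormal for it, and after scaling, minimizing $F$ subject to $\|Y\|_*=1$ is an instance of (2.4) with $n=m(k-1)$. This instance can be written to accuracy $\eta^{O(1)}$ in time $m^2(b+\log m)^{O(1)}$.

We claim that the minimum of $F$ is $1-\eta\sqrt h+O(m\eta^{5/4})$. This determines $h$, since distinct values of $\eta\sqrt h$ differ by at least $\eta/(2\sqrt m)$.

For the upper bound, let $t\in\Sigma$ attain $h$, and let $z$ be the normalized indicator vector of the hyperplanes through $t$. Then $Y=zt^\top$ lies in $\mathcal Y$, with $\|Y\|_*\ge1$ and $F(Y)=1-\eta\sqrt h>0$.

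For the lower bound, let $Y$ be a minimizer. Put $z=Y\mathbf 1$ and $t_i=\|Ye_i\|$. Then $\sum t_i\le1+\eta\sqrt m\le2$, and so $1-4\eta^2\le\|z\|\le\min\{1,\sum t_i\}$. With $\hat z=z/\|z\|$,

$$\|Y-\hat zt^\top\|_F^2=\sum_i2t_i(t_i-\hat z^\top Ye_i)\le4\Bigl(\sum_it_i-\|z\|\Bigr)\le8\eta\sqrt m.$$

Let $\mathcal J=\{j:|\hat z_j|\ge\eta^{1/4}\}$. For $j\in\mathcal J$, orthogonality of row $j$ to $p_j$ gives $|p_j^\top t|\le3\|p_j\|(\eta m)^{1/4}$.

The problem $\min_{t'\in\Sigma}\max_{j\in\mathcal J}|p_j^\top t'|$ is a linear program in fixed dimension. By Cramer's rule, its value is zero or at least $2^{-O(b)}$. The point $t/\sum t_i$ excludes the second possibility when $C$ is large. Hence $|\mathcal J|\le h$, and $\mathbf 1^\top z\le\sqrt h+m\eta^{1/4}$. We conclude that $F(Y)\ge1-4\eta^2-\eta\sqrt h-m\eta^{5/4}$. □
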